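# Every Finite POMDP Is Learnable from a Nearly Linear Number of Episodes in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning in time-homogeneous POMDPs with fixed numbers of hidden states, actions and observations, assuming no observability, separation or mixing. Known bounds for this class are exponential in the horizon $H$, or polynomial with a degree that grows with the size of the POMDP. We show that $(1/\epsilon^2+H/\epsilon)^{1+o(1)}$ episodes suffice to find an $\epsilon$-optimal policy for every reward function. The exponent is optimal when $\epsilon\le 1/H$. If a known policy puts constant mass on each hidden state, the bound becomes $(H/\epsilon)^{o(1)}/\epsilon^2$. The algorithm explores with policies on which many pairs of candidate models disagree. We also show that, in contrast to MDPs, the dependence on $H$ for general POMDPs cannot be reduced to any fixed power of $\log H$.

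## 1 Introduction

How much harder is it to learn a partially observed environment when its episodes get longer? Jiang and Agarwal [10] posed the fully observed version of this question, with total reward bounded by one. For a time-homogeneous MDP of fixed size, the number of episodes turned out to be polylogarithmic in $H$ [21], and in fact independent of $H$ [18].

Much less is known when the state is hidden. Time-varying dynamics can force exponentially many episodes [14]. A time-homogeneous POMDP with $S$ states, $A$ actions and $O$ observations can be learned by testing the members of a net one at a time, as in [16], at a cost of $(H/\epsilon)^{O(S^2AO)}$. Even for latent MDPs, whose hidden variable never changes, the bound of [15] has a degree in $H$ that grows with the number of contexts. This leaves open whether the exponent of $H$ must grow with the size of the POMDP.

We show that it need not: the exponent is at most $1+o(1)$ for every size. Our starting point is Henaff's principle [9] that a policy on which two models disagree refutes at least one of them, and that few such experiments are needed when a matrix indexed by policies and models has low rank. We cannot assume low rank here. We prove instead that every set of POMDPs has a large subset whose log-likelihood matrix, for suitably restricted hidden paths, has nearly constant rank. Relaxing the restriction in stages produces either a policy on which many pairs disagree, or a large cluster of models that agree under all policies.

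The result is statistical. Its constants are very large functions of $S,A,O$, and the algorithm is not computationally efficient. We do not know whether the term $H/\epsilon$ is necessary.

## 2 Algorithm

A model $M$ consists of an initial distribution $\nu_M$ on the hidden states $\mathcal S$ and numbers $M_{a,o}(x,y)$, the probability that action $a$ in state $x$ produces observation $o$ and next state $y$. We regard $M$ as a point of $\mathbb R^p$, where $p=S+S^2AO$. The true model is $M^\star$.

Policies may depend on the whole history. Let $P_M^\pi$ be the law of the trajectory $(a_1,o_1,\dots,a_H,o_H)$ under policy $\pi$. A reward is any known function of the trajectory with values in $[0,1]$. Finitely valued random rewards can be included in the observations. Define

$$
d(M,M')=\max_\pi\|P_M^\pi-P_{M'}^\pi\|_{TV},\qquad
\mathcal D(\pi,M,M')=\tfrac12\sum_\tau\Big(\sqrt{P_M^\pi(\tau)}-\sqrt{P_{M'}^\pi(\tau)}\Big)^2 .
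$$

The maximum is attained by a deterministic policy. If $d(M,M^\star)\le\epsilon$, planning in $M$ gives a $2\epsilon$-optimal policy for every reward.

For a set $V$ of candidates, the exploration objective counts disagreeing pairs:

$$
v_{\rm explore}(\pi,V)=\big|\{(M,M')\in V^2:\mathcal D(\pi,M,M')\ge\phi\}\big| .
$$

**Algorithm 1** $(\mathcal M,\epsilon,\theta,\phi,n)$

1. Set $V\leftarrow\mathcal M$ and $F\leftarrow\emptyset$.
2. While $V\neq\emptyset$:
   - If some $U\subseteq V$ has $|U|\ge\theta|V|$ and $d$-diameter at most $\epsilon$, put one member of $U$ in $F$ and remove $U$ from $V$.
   - Otherwise, let $\pi$ maximize $v_{\rm explore}(\pi,V)$ and set $V\leftarrow\texttt{UpdateModelSet}(V,\pi)$.
3. While some $M,M'\in F$ have $d(M,M')>4\epsilon$, take a policy and an event attaining this distance and run the policy $n$ times. Remove the model whose prediction is farther from the observed frequency.
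4. Return any member of $F$, and exploit by planning in it.

## 3 Sample Complexity Analysis

### 3.1 Algorithm Instantiation

Proofs are given in Appendix A. Fix $S,A,O$ and $\gamma\in(0,1]$. Constants, including $C$ and those in $O(\cdot)$, depend only on these four numbers. For a sufficiently large constant $N_0$, put

$$
N=\max(\lceil H/\epsilon\rceil,N_0),\qquad \alpha=\frac{\gamma}{7p(S^2+2)+4},\qquad \sigma=N^{-\alpha},\qquad Q=N^5 .
$$

The following assumption is used only for the second part of the main theorem.

**Assumption 1 (optional).** There are a known policy and a known time $t_0\le H/2$ at which every hidden state has probability at least a known $\mu\ge\epsilon/H$.

For example, it holds with $t_0=0$ if the initial distribution is bounded below by $\mu$. When it is not in use, set $\mu=\epsilon/H$.

Let $\mathcal M$ consist of the models whose parameters are positive multiples of $1/Q$, so $|\mathcal M|\le Q^p$. Under Assumption 1, keep only those that satisfy it with $\mu/2$. Set

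$$
\theta=\sigma^{7p(S^2+2)},\qquad \phi=\sigma^3\min(\epsilon^2,\mu),\qquad n=\lceil 12p\log Q/\phi\rceil .
$$

**Algorithm 2** $\texttt{UpdateModelSet}(V,\pi)$. Collect $n$ episodes with $\pi$. Keep those $M\in V$ whose likelihood on these episodes is at least $Q^{-2p}$ times the largest likelihood in $\mathcal M$.

### 3.2 Structural Complexity Measure

We compare models along hidden paths that have few states available at each time. These restrictions appear only in the analysis.

**Definition 1 (Probes).** Let $R\subseteq\mathcal S$. A *probe of width $w$ in $R$* consists of:

- a start state $s\in R$, with $B_0=\{s\}$;
- a deterministic policy, with a history-dependent rule that stops it after between $1$ and $H$ steps;
- for each history of length $t\ge1$, a nonempty *mask* $B_t\subseteq R$ of size at most $w$.

The histories at which the probe stops are its *leaves*. For a history $\tau$ and $0\le i<j\le|\tau|$, define the $B_i\times B_j$ matrix

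$$
M[i,j]=\prod_{t=i+1}^{j}M_{a_t,o_t}\big|_{B_{t-1}\times B_t},
$$

and let $M[j,j]$ be the identity. The *weight* $M(\tau)=\sum_yM[0,|\tau|](s,y)$ is the probability that $\tau$ occurs and the hidden path obeys the masks.

The weights of the leaves sum to at most one. The remainder of a probe after a history, started from a state of the current mask, is again a probe. For $M\in\mathcal M$, changing the first and last transitions shows that

$$
\text{any two entries of }M[i,j]\text{ are within a factor }Q^2. \tag{1}
$$

Write $\operatorname{osc}_Uf=\max_Uf-\min_Uf$. The *spread* of $\tau$ on $U\subseteq\mathcal M$ is $\operatorname{osc}_{M\in U}\log M(\tau)$. A quantity is *negligible* if it is at most $N^{C-\log N}$.

**Definition 2.** A set $U\subseteq\mathcal M$ is *$0$-close* if each parameter varies over $U$ by a factor of at most $e^\sigma$. It is *$w$-close on $R$* if, in addition, for every probe of width $w$ in $R$, the leaves with spread above $\sigma$ have negligible total weight under each $M\in U$.

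A history is *good* for $U$ if, for all $M,M'\in U$ and $i<j$, the numbers $\log\big(M[i,j](x,y)/M'[i,j](x,y)\big)$ vary with $(x,y)$ by at most $\sqrt\sigma$.

Closeness and goodness pass to subsets. On a good history, changing the model multiplies each matrix by nearly a scalar, though that scalar may be far from one. Closeness at one width forces this behavior at the next.

**Proposition 1.** Suppose $U$ is $(w-1)$-close on $R$. For every probe of width $w$ in $R$, the histories that are not good have negligible total weight under each $M\in U$.

**Proposition 2 (Low Rank).** There is a constant $D$ with the following property. If $U$ is $0$-close and $\tau$ is good, then $M\mapsto\log M(\tau)$ is within $N^{-3}$ on $U$ of a polynomial of degree less than $D$. If the spread is also at most $\sigma$, the same holds for $M\mapsto M(\tau)/M_0(\tau)$, for any fixed $M_0\in U$.

Thus the matrix of log-weights, with rows indexed by good histories of all probes and columns indexed by models, is entrywise close to a matrix of constant rank. It takes the place of the misfit matrix of [9].

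### 3.3 Sample Complexity

We first record that many disagreeing pairs lead to many eliminations.

**Lemma 1.** Suppose $M^\star\in\mathcal M$ and $v_{\rm explore}(\pi,V)\ge\theta|V|^2$. With probability at least $1-2Q^{-p}$, Algorithm 2 removes at least $\theta|V|/2$ models and does not remove $M^\star$.

Call $U$ *split* if $v_{\rm explore}(\pi,U)\ge|U|^2/(2S^S)$ for some $\pi$. Say that $U$ *reaches* $R$ if each $s\in R$ has a policy and a time at most $H/2$ at which $s$ has probability at least $\sigma\mu$ under every $M\in U$.

**Lemma 2 (Explore or Widen).** Suppose $H>1/\sigma$, and $U$ reaches $R$ and is $(w-1)$-close on $R$. Then some subset of $U$ of size at least $\sigma^{3p}|U|$ is split or is $w$-close on $R$.

The proof asks whether an informative experiment can be repeated from the states where it ends. If so, $O(\log N)$ repetitions within one episode separate many pairs. If not, every probe contains few informative stretches, and low rank lets us shrink all spreads at once. Applying this while enlarging $R$, in the manner of $E^3$ [13], gives our main structural result.

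**Lemma 3 (Explore or Cluster).** Every nonempty $V\subseteq\mathcal M$ has a subset of size at least $\sigma^{3p(S^2+2)}|V|$ that is split or has $d$-diameter at most $\epsilon$.

**Theorem 1.** For all $S,A,O$ and $\gamma\in(0,1]$ there is a constant $C$ such that the following holds for all $H\ge1$ and $\epsilon,\delta\in(0,1)$. Repeated runs of Algorithm 1 yield, with probability at least $1-\delta$, a model $\widehat M$ with $d(\widehat M,M^\star)\le\epsilon$.

(a) For every POMDP $M^\star$, the number of episodes is at most

$$
C\Big(\frac H\epsilon\Big)^{\gamma}\Big(\frac1{\epsilon^2}+\frac H\epsilon\Big)\log\frac2\delta .
$$

(b) Under Assumption 1, it is at most $C(H/\epsilon)^\gamma(1/\epsilon^2+1/\mu)\log(2/\delta)$.

## 4 A Lower Bound

The factor $(H/\epsilon)^\gamma$ in part (a) cannot be replaced by a power of $\log H$ that is independent of $S$.

**Theorem 2.** For each $k\ge1$ there is $c_k>0$ such that the following holds for all large $H$ and all $\epsilon\le c_k$. Finding an $\epsilon$-optimal policy with probability $2/3$, in POMDPs with $2k+1$ states, two actions and two observations, requires $c_k(\log H)^k/\epsilon^2$ episodes.

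In particular, the horizon-independent guarantee of [18] does not extend to POMDPs.

## 5 Related Work

Most guarantees for POMDPs assume informative observations [8, 19] or states revealed in hindsight [17]. Recent results on parameter recovery also need rank and ergodicity conditions [24]. Nearly horizon-free bounds are known for MDPs [18, 21, 26], and for latent MDPs with the context revealed in hindsight [25].

Without such assumptions, trajectory reuse costs exponentially many episodes in $H$ [12]. Lattimore, Hutter and Sunehag [16] use disagreement in value to learn general discounted environments, at a cost nearly linear in the size of a cover. Kwon et al. [15] use disagreement between trajectory laws in latent MDPs. Theorem 1 improves the dependence on $H$ of these bounds for fixed finite alphabets, although [15] has much better dependence on the other parameters.

Exploration by disagreement over predictions, and its analysis through rank and volume, are taken from Henaff [9], who builds on [11, 13]. Counting separated pairs follows Dasgupta's splitting index [4]. Algorithm 2 is a standard likelihood test, as in [19], and Step 3 is a Scheffé tournament [5]. Induction on width comes from the coin problem for branching programs [2, 20], and we use the Fourier bound of [3]. Proposition 2 is in the spirit of Yomdin's iterated polynomial approximation [23]. Technical Lemma 2 uses barycentric spanners [1] to obtain a discrete Remez-type inequality [6].

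## 6 Conclusion

For finite time-homogeneous POMDPs, the exponent of the horizon need not depend on the size of the model. The term $H/\epsilon$ enters our bound at one place: the learner may have to guess when a briefly visited hidden state is occupied. Assumption 1 removes that cost. Whether $H^{o(1)}$ episodes suffice without it, at constant accuracy, remains open.

## A Proofs

Throughout, $N$ is large, $H\le N$, and $\epsilon,\mu\ge1/N$. We use two published results.

- **Fourier growth [3].** If $F:\{\pm1\}^m\to\{0,1\}$ is computed by an oblivious read-once branching program of width $W$, then $\sum_{|T|=k}|\widehat F(T)|\le O(\log m)^{Wk}$ for every $k\ge1$.
- **Sign patterns [22, 7].** Any $m\ge p$ real polynomials of degree at most $D$ in $p$ variables realize at most $(8eDm/p)^p$ patterns in $\{-,0,+\}^m$.

### A.1 Technical Lemmas

**Technical Lemma 1.** Consider two time-inhomogeneous Markov chains with at most $S$ states, at most $N$ steps and the same initial state. Suppose their transition probabilities are within a factor $e^{6\sigma}$. If a final state has probability $q\ge1/(SQ^3)$ under the first chain, then its probability $q'$ under the second satisfies $|q'/q-1|\le\sigma\log^CN$.

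*Proof.* Run $m=\lceil1/(2q)\rceil$ copies in series, with one extra absorbing state that records whether any copy ended in the given state. The resulting length is polynomial in $N$.

Realize each step as a random map on states, with independent images. The two laws $\lambda,\lambda'$ of this map satisfy $|\lambda'-\lambda|\le\beta\lambda$, where $\beta=e^{6S\sigma}-1$. Hence $\lambda_\pm=\lambda\pm(\lambda'-\lambda)/\beta$ are probability distributions. Choosing between them with a fair sign gives $\lambda$, and choosing with a sign of mean $\beta$ gives $\lambda'$.

Condition on one draw from each of $\lambda_\pm$ at every step. What remains is a branching program of width $S+1$ that reads the signs. The Fourier bound gives

$$
|(1-q)^m-(1-q')^m|\le\eta:=\sum_{k\ge1}\beta^k\,O(\log N)^{(S+1)k}\le\sigma\log^CN .
$$

If $q\ge1/2$, then $m=1$ and we are done. Otherwise $(1-q)^m\ge1/4$, and taking logarithms gives $|q-q'|\le8\eta/m\le16\eta q$. ∎

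Put $\kappa=(4S)^{-5/\alpha}$. Below, $f$ ranges over polynomials of degree at most the constant $D$ of Proposition 2, whose proof does not use this lemma.

**Technical Lemma 2.** There is a constant $K$ such that every nonempty $U\subseteq\mathcal M$ has the following subsets.

(i) A subset $U'$ with $|U'|\ge\sigma|U|$ that is *regular*: whenever $W\subseteq U'$ and $|W|\ge\kappa^2|U'|$, we have $\operatorname{osc}_{U'}f\le K\operatorname{osc}_Wf$ for all $f$.

(ii) A subset $U''$ with $|U''|=\Omega(\sigma^{2p}|U|)$ and $\operatorname{osc}_{U''}f\le\sigma^2\operatorname{osc}_Uf$ for all $f$.

*Proof.* Let $\Phi(M)\in\mathbb Z^m$ list the monomials of degree at most $D$ in the integer vector $QM$. Here $m$ is a constant. For nonempty $W$, let $r(W)$ be the rank of $\Phi(W)$. Let $\Delta(W)$ be the largest volume of a parallelepiped spanned by $r(W)$ of these vectors. Integrality gives $1\le\Delta(W)\le N^{C_1}$ for a constant $C_1$.

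(i) Put $\Psi(W)=N^{(C_1+1)r(W)}\Delta(W)$ and $\lambda=\alpha/((C_1+1)(m+1))$, so that $1\le\Psi^\lambda\le1/\sigma$. Let $U'\subseteq U$ maximize $|U'|\Psi(U')^{-\lambda}$. Then $|U'|\ge\sigma|U|$.

If $W\subseteq U'$ has $|W|\ge\kappa^2|U'|$, maximality gives $\Psi(W)\ge\kappa^{2/\lambda}\Psi(U')$. A drop in rank would reduce $\Psi$ by a factor of at least $N$, so the ranks agree. By Cramer's rule, each vector of $\Phi(U')$ is a combination of at most $m$ vectors of $\Phi(W)$, with coefficients bounded by $\kappa^{-2/\lambda}$. Apply this to $f$ minus its midrange on $W$, and take $K=m\kappa^{-2/\lambda}$.

(ii) Choose models $M_i$ attaining $\Delta(U)$. Cramer's rule gives polynomials $f_i$, bounded by one on $U$, such that every $f$ equals $\sum_if(M_i)f_i$ on $U$. Partition $U$ by the signs of $f_i-j\sigma^2/m$, for integers $|j|\le\lceil m/\sigma^2\rceil$. There are $O(\sigma^{-2p})$ parts, and each $f_i$ varies by at most $\sigma^2/m$ on a part. Take the largest part and again subtract the midrange of $f$. ∎

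### A.2 Main Results

**Proof of Proposition 1.** For $w=1$ each matrix has one entry, so let $w\ge2$. Fix the model $M'\in U$ under which weights are measured. By the triangle inequality, it suffices to verify the condition for goodness with $\sqrt\sigma/2$, for all pairs $(M,M')$ with this $M'$.

*Step 1: dependence on the start state.* We show that, outside negligible weight,

$$
\frac{M'[i,j](x,y)}{M'[i,j](x',y)}\le e^{4\sigma}\frac{M[i,j](x,y)}{M[i,j](x',y)}\qquad\text{for all }M,i,j,x,x',y. \tag{2}
$$

Fix $M$, times $i<j$, a history of length $i$, and distinct $x,x'\in B_i$. Fix also an integer power $c$ of $e^\sigma$ in $[Q^{-2},eQ^2]$. Sums over $\tau$ below range over continuations of the fixed history.

Define row vectors $g_i=\mathbf e_x-c\,\mathbf e_{x'}$ and $g_t=g_{t-1}M[t-1,t]$, with positive and negative parts $g_t^\pm$. There are vectors $\psi_t^\pm\in[0,1]^{B_t}$ such that

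$$
g_t^\pm=\psi_t^\pm\odot(g_{t-1}^\pm M[t-1,t]),
$$

where $\odot$ is the entrywise product and $\psi_t^\pm$ vanishes wherever $g_t^\pm$ does. They depend only on the history up to time $t$. For $L\in\{M,M'\}$, put $u_i^{L,\pm}=g_i^\pm$ and

$$
u_t^{L,\pm}=\psi_t^\pm\odot(u_{t-1}^{L,\pm}L[t-1,t]),\qquad
z_t^{L,\pm}=(1-\psi_t^\pm)\odot(u_{t-1}^{L,\pm}L[t-1,t]).
$$

Under $M$, the vectors $z_t$ are the masses that cancel at time $t$. Hence $z_t^{M,+}=z_t^{M,-}$.

Once $g_k^+$ or $g_k^-$ vanishes, all later $z_t^{L,\pm}$ vanish. Until then, both have support of size at most $w-1$. Draw independent uniform thresholds $\xi_k\in[0,1]$, and consider the probe from $x$ with masks $\{\psi_k^+>\xi_k\}$ for $i<k<t$ and final mask $\{y\}$. Stop it early, and ignore that leaf, if a mask would be empty or one of $g_k^\pm$ vanishes. This probe has width $w-1$. Moreover, $z_t^{L,+}(y)$ is $1-\psi_t^+(y)$ times its expected $L$-weight at $\tau$. The same holds for $z_t^{L,-}(y)/c$, using $x'$ and $\psi^-$.

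Closeness and Jensen's inequality therefore show that

$$
\sum_\tau\big(z_t^{M',+}-e^\sigma z_t^{M,+}\big)_+\quad\text{and}\quad\sum_\tau\big(z_t^{M,-}-e^\sigma z_t^{M',-}\big)_+
$$

are negligible in every coordinate. Define

$$
\mathrm{err}(\tau)=\sum_{t=i+1}^j\big(z_t^{M',+}-e^{2\sigma}z_t^{M',-}\big)_+M'[t,j]\mathbf 1 .
$$

Continuations from any state have total weight at most one, so $\sum_{|\tau|=j}\mathrm{err}(\tau)$ is negligible.

Telescoping gives

$$
g_i^\pm M'[i,j]=u_j^{M',\pm}+\sum_{t=i+1}^jz_t^{M',\pm}M'[t,j].
$$

If $M[i,j](x,y)\le cM[i,j](x',y)$, then $u_j^{M',+}(y)=0$, and so

$$
M'[i,j](x,y)\le e^{2\sigma}c\,M'[i,j](x',y)+\mathrm{err}(\tau).
$$

By (1), the continuations with $\mathrm{err}(\tau)>\frac\sigma2M'[i,j](x,y)$ have total weight at most $(2SQ^2/\sigma)\sum_\tau\mathrm{err}(\tau)$ times the weight of the fixed history. Sum over histories of length $i$ and over the polynomially many choices of $M,i,j,x,x',y,c$. The excluded histories and all their extensions have negligible total weight. On the others, taking the smallest admissible $c$ proves (2). Exchanging $x$ and $x'$ makes (2) two-sided.

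*Step 2: dependence on the end state.* Fix a history satisfying (2). For $j=i+1$ the claim follows from $0$-closeness. Otherwise fix $x\in B_i$ and $y_0\in B_j$. For $L\in\{M,M'\}$, consider the chain started at $x$ whose transition from $u$ to $v$ at time $t$, for $i<t<j$, is proportional to

$$
L[t-1,t](u,v)\,L[t,j](v,y_0).
$$

By (2) and $0$-closeness, the two chains have transition probabilities within a factor $e^{6\sigma}$. The law at time $j-1$ is proportional to $L[i,j-1](x,v)L[j-1,j](v,y_0)$, and by (1) it is at least $1/(SQ^3)$ everywhere.

Technical Lemma 1 now shows that $\log\big(M[i,j-1](x,v)/M'[i,j-1](x,v)\big)$ varies with $v$ by at most $\sigma\log^CN$. One more matrix multiplication adds at most $2\sigma$, and changing $x$ adds at most $4\sigma$. The total is below $\sqrt\sigma/2$. ∎

**Proof of Proposition 2.** Fix $M_0\in U$. For $I=[i,j]$, regard

$$
\ell_I(x,y)=\log\big(M[i,j](x,y)/M_0[i,j](x,y)\big)
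$$

as a function of $M\in U$. Put $r=\lceil\sigma^{-1/4}\rceil$ and $k=\lceil24/\alpha\rceil$. We show by induction that, for intervals of length at most $r^m$, these functions have polynomial approximations of degree at most $k^{2m+1}$ and error at most $\eta_m$, where

$$
\eta_0=O(N^{-6}),\qquad\eta_{m+1}=3r\eta_m+O(N^{-6}).
$$

Only $m\le\lceil4/\alpha\rceil$ is needed, and in this range $r\eta_m=O(N^{-4})$.

For one step, $\ell_I=\log(1+u)$ with $u$ affine in $M$ and $|u|\le2\sigma$. Use the Taylor polynomial of order $k$.

For the induction, split $I$ into at most $r$ intervals $I_l$ of length at most $r^m$, and choose one entry $\lambda_l$ of each $\ell_{I_l}$. Then

$$
\ell_I(x,y)=\sum_l\lambda_l+\log\mathbb E\,e^X,\qquad X=\sum_l\big(\ell_{I_l}(x_{l-1},x_l)-\lambda_l\big).
$$

The expectation is over the boundary states $x_l$ under $M_0$, conditioned on the history, the masks and the endpoints. This law does not depend on $M$. Goodness gives $|X|\le2\sigma^{1/4}$.

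Substituting the polynomial approximations changes the right side by at most $3r\eta_m$ and keeps $|X|\le3\sigma^{1/4}$. Expanding the exponential and the logarithm to order $k$ then costs $O(\sigma^{k/4})=O(N^{-6})$. This completes the induction.

Averaging over the end state in the same way approximates $\log(M(\tau)/M_0(\tau))$ within $O(N^{-4})$. If this function is bounded by $\sigma$, one more Taylor expansion approximates its exponential. ∎

**Proof of Lemma 1.** Since $\sqrt{\mathcal D}$ satisfies the triangle inequality, each disagreeing pair contains a model with $\mathcal D(\pi,M,M^\star)\ge\phi/4$. So $V$ contains at least $\theta|V|/2$ such models.

Let $Z_M$ be the likelihood ratio of $M$ to $M^\star$. Markov's inequality gives $\Pr(Z_M>Q^{2p})\le Q^{-2p}$ for every $M$. For the models just identified, applying it to $\sqrt{Z_M}$ gives

$$
\Pr(Z_M\ge Q^{-2p})\le Q^p(1-\phi/4)^n\le Q^{-2p}.
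$$

A union bound over $\mathcal M$ finishes the proof. ∎

**Proof of Lemma 2.** Replace $U$ by a regular subset, losing a factor $\sigma$. Put

$$
h=\lfloor H/(2S\log N)\rfloor\ge1,\qquad b=K(2\log(1/\kappa)+1)+2 .
$$

A *short* probe is a probe of width $w$ in $R$ that stops within $h$ steps. It *succeeds for $G\subseteq R$* if the hidden path obeys the masks, the leaf has spread at least $b$, and the final state is in $G$. Call a nonempty $G$ *closed* if each $s\in G$ has a short probe $e_s$, started at $s$, that succeeds for $G$ with probability at least $1/2$ under every $M\in U$.

*Case 1: there is a closed set $G$.* Fix $M'\in U$. For a leaf $\tau$ of $e_s$, let $\overline{M'}(\tau)$ be the largest probability of $\tau$ under $M'$ over all start states in $\mathcal S$, with no masks. Then $\sum_\tau\overline{M'}(\tau)\le S$. Define

$$
E_s(M)=\{\tau:M(\tau)>\overline{M'}(\tau)/\kappa\}.
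$$

Under $M'$, this set has probability at most $\kappa$ from every start state.

Consider a good leaf with spread at least $b$, and its polynomial $f$ from Proposition 2. Let $W$ be the set of models in $U$ with $\kappa\le M(\tau)/\overline{M'}(\tau)\le1/\kappa$. Then $\operatorname{osc}_Wf\le2\log(1/\kappa)+1$, whereas $\operatorname{osc}_Uf\ge b-1$. Regularity gives $|W|<\kappa^2|U|$, so

$$
\frac1{|U|}\sum_{M\in U}M(\tau)\mathbf 1\{\tau\notin E_s(M)\}\le2\kappa\,\overline{M'}(\tau).
$$

Sum over these leaves and over $s\in G$, and add the leaves that are not good using Proposition 1. The total is at most $3\kappa S^2\le1/8$. Hence, for at least half of the $M\in U$, every $e_s$ succeeds with a leaf in $E_s(M)$ with probability at least $1/4$. For each such $M$, choose $\chi:G\to G$ so that $e_s$ produces a leaf in $E_s(M)$ and ends at $\chi(s)$ with probability at least $1/(4S)$.

Fix $s_1\in G$, let $s_{l+1}=\chi(s_l)$, and put $m=\lfloor\alpha\log N/\log(4S)\rfloor$. The policy $\pi_\chi$ first runs the policy that reaches $s_1$, and then runs the policies of $e_{s_1},\dots,e_{s_m}$ in turn. This needs no knowledge of hidden states and takes at most $H/2+mh\le H$ steps.

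Consider the event that the $l$-th leaf lies in $E_{s_l}(M)$ for every $l$. Its probability under $M$ is at least $\sigma\mu(4S)^{-m}\ge\sigma^2\mu$. Under $M'$ it is at most $\kappa^m\le N^{-4}$. Therefore $\mathcal D(\pi_\chi,M,M')\ge\sigma^2\mu/8\ge\phi$. The policy depends on $(M,M')$ only through $\chi$, which has at most $S^S$ possibilities. So $U$ is split.

*Case 2: no set is closed.* By repeatedly removing a state that violates the definition, we can list $R$ as $s_1,\dots,s_{|R|}$ with the following property. Every short probe from $s_i$ fails for $\{s_i,\dots,s_{|R|}\}$ with probability above $1/2$ under some model in $U$.

Suppose such a probe stops no later than the first time its spread reaches $b$. We claim that it fails with probability at least $c=e^{-b-1}/3$ under *every* model in $U$. Record the history and hidden state at the first time the path leaves a mask or the probe stops. This record determines failure. One step earlier the spread was below $b$. If that earlier history is good, the probability of the record varies over $U$ by a factor of at most $e^{b+\sqrt\sigma+\sigma}\le e^{b+1}$. The remaining records have negligible probability by Proposition 1, which proves the claim.

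Now run any probe of width $w$ in $R$, under any $M\in U$, and cut the run into *windows*. A window beginning in hidden state $x$ follows the remaining probe started at $x$. It ends when the spread of that remaining probe reaches $b$, in which case it is *full*. It also ends at each multiple of $h$ and when the probe stops. Thus only $O(\log N)$ windows are not full.

Given the past, a window from $s_i$ has probability at least $c$ of leaving a mask, not being full, or ending at some $s_j$ with $j<i$. So the conditional probability that $S$ consecutive windows obey the masks and are full is at most $1-c^S$. The probability of $\log^3N$ consecutive such windows is therefore negligible. Outside this event, a path that obeys the masks has $O(\log^4N)$ windows.

On a good leaf, the argument for the claim shows that every entry of a window's matrix varies over $U$ by a factor of at most $e^{b+1}$. Multiplying these matrices, the leaf's spread is at most $b+1$ times the number of windows of any path that obeys the masks. Hence the leaves with spread above $\log^5N$ have negligible weight.

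Pass to the subset given by Technical Lemma 2(ii). By Proposition 2, each good leaf of spread at most $\log^5N$ now has spread at most $\sigma^2(\log^5N+1)+2N^{-3}\le\sigma$. So the subset is $w$-close. Its density in the original set is $\Omega(\sigma^{2p+1})\ge\sigma^{3p}$. ∎

**Proof of Lemma 3.** By pigeonhole, choose $U\subseteq V$ of density at least $\sigma^{3p}$ on which the logarithm of each parameter varies by at most $\sigma^2$. We will either find a split subset, or shrink $U$ and find $R$ such that

$$
U\text{ is }S\text{-close on }R,\qquad \Pr\nolimits_M^\pi(\text{some hidden state lies outside }R)\le\epsilon\sqrt\sigma\quad\text{for all }M\in U,\ \pi. \tag{3}
$$

If $H\le1/\sigma$, all spreads are at most $H\sigma^2\le\sigma$, so take $R=\mathcal S$. If $H>1/\sigma$ and Assumption 1 is in use, take $R=\mathcal S$ and apply Lemma 2 for $w=1,\dots,S$. In the remaining case $\mu=\epsilon/H$, and we grow $R$ from the empty set.

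*Growing $R$.* Maintain that $U$ reaches $R$ and is $S$-close on $R$. Suppose that, for some $M\in U$, deterministic $\pi$, time $t\le H/2$ and $y\notin R$, the first visit outside $R$ occurs at time $t$ in state $y$ with probability at least $2\sigma\mu$.

This probability is a sum of products of three factors: an initial probability, a weight of a probe with masks $R,\dots,R,\{x\}$, and a transition probability from $x$ to $y$. For $t\le1$ some factors are absent. Outside negligible weight, each factor varies over $U$ by at most $e^\sigma$. So the probability is at least $\sigma\mu$ under every model in $U$.

Add $y$ to $R$ and apply Lemma 2 for $w=1,\dots,S$, stopping if it gives a split subset. This can happen at most $S$ times.

*Bounding the exit probability.* Suppose $R$ cannot be enlarged. Fix $M\in U$, a policy, a time $t\le H$ and $y\notin R$. Cut $[0,t]$ into $O(\log N)$ blocks of length at most $h$. On a path that first leaves $R$ at time $t$ in state $y$, erase loops from the sequence of states at the cut points. This leaves distinct states $x_0,\dots,x_l=y$, with $x_0$ the initial state and $l\le S$. It also leaves increasing blocks $I_1,\dots,I_l$, where the path goes from $x_{j-1}$ to $x_j$ through $R$ during $I_j$.

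For a fixed choice of these states and blocks, the probability is at most $\nu_M(x_0)\prod_jq_j$. Here $q_j$ is the largest probability, over policies, of making that passage in exactly $|I_j|$ steps. Concatenating the maximizing policies gives a first exit at $y$, at a fixed time at most $Sh\le H/2$, with at least this probability. So the product is below $2\sigma\mu$.

There are at most $\log^CN$ choices. Summing also over $t$ and $y$ bounds the exit probability by $O(H\sigma\mu\log^CN)\le\epsilon\sqrt\sigma$. This proves (3).

*The final dichotomy.* Pass to a regular subset of $U$. If its diameter is at most $\epsilon$, we are done. Otherwise, some deterministic $\pi$ and event $E$ have $\operatorname{osc}_UP_M^\pi(E)>\epsilon$.

The probability that $E$ occurs and the path stays in $R$ is $\sum_{s\in R}\nu_M(s)\sum_{\tau\in E}M(\tau)$, where the inner sum uses the probe from $s$ with policy $\pi$ and masks $R$. Drop the leaves that are not good or have spread above $\sigma$, and apply the second part of Proposition 2 to the others. Together with (3), this shows that $P_M^\pi(E)$ is within $2\epsilon\sqrt\sigma$ on $U$ of a polynomial $f$ of degree at most $D$. In particular, $\operatorname{osc}_Uf\ge\epsilon/2$.

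For $M'\in U$, let $W$ contain the $M\in U$ with $|P_M^\pi(E)-P_{M'}^\pi(E)|\le\epsilon/(8K)$. Then $\operatorname{osc}_Wf<\epsilon/(2K)$, so regularity gives $|W|<|U|/2$. Every other $M$ has

$$
\mathcal D(\pi,M,M')\ge\tfrac12\|P_M^\pi-P_{M'}^\pi\|_{TV}^2\ge\epsilon^2/(128K^2)\ge\phi .
$$

Thus $U$ is split. Lemma 2 was used at most $S^2$ times, so the final density in $V$ is at least $\sigma^{3p(S^2+2)}$. ∎

**Proof of Theorem 1.** First suppose $M^\star\in\mathcal M$. If Step 2 finds no cluster, Lemma 3 supplies a policy with

$$
v_{\rm explore}(\pi,V)\ge\sigma^{6p(S^2+2)}|V|^2/(2S^S)\ge\theta|V|^2 .
$$

By Lemma 1, with probability $1-O(1/N)$, Step 2 ends within $T=O(\log N/\theta)$ rounds and $M^\star$ leaves $V$ only as part of a cluster. So $|F|\le T$, and some $\overline M\in F$ has $d(\overline M,M^\star)\le\epsilon$.

By Hoeffding's inequality, with probability $1-O(1/N)$ all frequencies in Step 3 are accurate within $\epsilon$. In any comparison involving $\overline M$, its error is then at most $2\epsilon$ and its opponent's error is larger. So $\overline M$ survives, and the output is within $5\epsilon$ of $M^\star$. The number of episodes is at most

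$$
2Tn=O\big(\log^2N/(\theta\phi)\big)\le N^\gamma(1/\epsilon^2+1/\mu).
$$

Abort, with an arbitrary output, any run that would exceed this budget.

For general $M^\star$, round it to a member of $\mathcal M$, changing each conditional distribution by $O(1/Q)$ in total variation. This moves the model by $O(H/Q)\le\epsilon$ in $d$, and preserves Assumption 1 with $\mu/2$. The budget contains $O(N^4)$ steps, so runs under the two models can be coupled to agree with probability $1-O(1/N)$. A run therefore has error at most $6\epsilon$ with probability at least $2/3$.

Perform $O(\log(2/\delta))$ independent runs, and return an output within $12\epsilon$ of more than half of the outputs. With probability at least $1-\delta$, one exists and has error at most $18\epsilon$. Rescaling $\epsilon$ proves both parts. ∎

### A.3 Proof of Theorem 2

The states are $(i,0)$ and $(i,1)$ for $1\le i\le k$, together with an absorbing dead state. The initial state is $(1,0)$. The model has parameters $\lambda_i\in\{2^{-1},\dots,2^{-J}\}$, where $J=\lfloor\log_2(H/2k)\rfloor$.

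- Action *wait* moves $(i,0)$ to $(i,1)$, and $(i,1)$ to the dead state, each with probability $\lambda_i$. Otherwise the state is unchanged.
- Action *go* moves $(i,1)$ to $(i+1,0)$ for $i<k$, and every other state to the dead state.

All observations are independent fair bits, except that *go* from $(k,1)$ emits $1$ with probability $1/2+\Delta$, where $\Delta=2e^k\epsilon\le1/4$. The reward is the bit seen at the $k$-th *go*, or zero if there is none.

If the agent waits $n_i$ times between its $(i-1)$-th and $i$-th *go*, it draws the biased bit with probability

$$
q_\lambda=\prod_in_i\lambda_i(1-\lambda_i)^{n_i-1}.
$$

Set $q_\lambda=0$ if it plays *go* fewer than $k$ times. The law of the waiting times under a policy does not depend on $\lambda$. Each factor is at most $2\min(n_i\lambda_i,1/(n_i\lambda_i))$, so $\sum_\lambda q_\lambda\le8^k$.

Taking $n_i=1/\lambda_i$ gives $q_\lambda\ge e^{-k}$. An $\epsilon$-optimal policy must therefore have $\mathbb Eq_\lambda\ge e^{-k}/2$. So any policy is $\epsilon$-optimal for at most $2(8e)^k$ of the $J^k$ models.

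Compare a learner using $T$ episodes with the same learner in the model where all bits are fair. By the chain rule, the KL divergence from the fair transcript to the transcript under $\lambda$ is at most $4\Delta^2\sum_{t\le T}\mathbb Eq_{\lambda,t}^2$, where $q_{\lambda,t}$ is the value of $q_\lambda$ in episode $t$ of the fair run. Its average over $\lambda$ is at most $4T\Delta^2(8/J)^k$. By Pinsker's inequality, the average success probability is at most

$$
2(8e/J)^k+\sqrt{2T\Delta^2(8/J)^k}.
$$

For large $H$, this reaches $2/3$ only if $T\ge c_k(\log H)^k/\epsilon^2$. ∎
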